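\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Higher-Order Optimization Geometry\\ of Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Soudry, Eldar and Wakin proved that, for a linear network with two weight matrices and full-rank inputs, every critical point of the squared loss is a global minimum or a strict saddle. We extend this theorem to all orders, for any number $L$ of weight matrices, any widths and any data. At each critical point that is not a global minimum, the largest decrease of the loss within distance $t$ is $\Theta(t^p)$, and we determine the integer $p$ from ranks of partial products of the weights. The largest value of $p$ is $L$, except that $p=4$ occurs at depth three under a rank condition that we identify exactly. We also prove a uniform version with the same worst-case exponent. Around every point of a bounded set, critical or not, a ball of radius $t$ contains a point that removes a fraction $c\,t^{L}$ of the optimality gap ($c\,t^4$ if $L=3$). The constant $c$ does not depend on gaps between singular values.
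\end{abstract}

\section{Introduction}

A linear neural network computes the product of $L$ weight matrices with its input. Although the resulting map is linear, the training loss is a nonconvex polynomial in the weights. These networks are therefore a basic model for the effect of depth on optimization.

One line of work concerns their \emph{local minima}. Baldi and Hornik~\cite{BH} for $L=2$, and Kawaguchi~\cite{Kaw} for all $L$, showed under genericity conditions that all local minima of the squared loss are global. Later papers weakened these conditions or treated other losses~\cite{LvB,NR,TKB,LLT}.

A second line concerns \emph{saddle points}. Local search methods avoid saddles at which the Hessian has a negative eigenvalue~\cite{GHJY,LSJR}, and such saddles are called strict. Zhu, Soudry, Eldar and Wakin~\cite{ZSEW} proved that all saddles are strict when $L=2$ and the input matrix has full row rank, both with and without a balancing regularizer. For $L\ge3$ there are non-strict saddles~\cite{Kaw}. The finest classification that we know is due to Achour, Malgouyres and Gerchinovitz~\cite{AMG}, who decide for generic data which saddles are strict. A second-order analysis does not say how flat the other saddles are, or how many derivatives are needed to distinguish them from global minima.

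In this paper we answer these questions for all depths, widths and data. We first find the exact order at which the loss can be decreased at each saddle. We then prove a descent inequality that holds at every point of parameter space. Finally, we show that a deep version of the regularizer of~\cite{ZSEW} leaves only the orders $2$ and $L$. The two main theorems of~\cite{ZSEW} are recovered at $L=2$. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Results on the saddles of the squared loss~\eqref{eq:f}. ``Generic'' means the rank, dimension and distinct singular value conditions of Theorem~\ref{thm:AMG}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|l}
\hline
result & depth & regularizer & data & conclusion\\
\hline\hline
\cite{Kaw} & any & no & generic & all strict if $L=2$; some non-strict if $L\ge3$\\
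\cite{NR} & $2$ & no & any & rank-deficient saddles are strict\\
\cite{ZSEW} & $2$ & optional & $X$ of full row rank & all saddles are strict\\
\cite{AMG} & any & no & generic & decides which saddles are strict\\
\hline
Theorem~\ref{thm:order} & any & no & any & exact order of every saddle\\
Theorem~\ref{thm:uniform} & any & no & any & uniform descent at every point\\
Theorem~\ref{thm:reg} & any & yes & any & every saddle has order $2$ or $L$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the order of a saddle. Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:proof} proves them, using three lemmas whose proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $L\ge2$, and let $W=(W_1,\dots,W_L)$ with $W_j\in\R^{d_j\times d_{j-1}}$. We write $W_{j:i}=W_j\cdots W_i$; the empty product $W_{i-1:i}$ is the identity of size $d_{i-1}$. For a matrix $A$, we denote by $\|A\|$ the spectral norm, by $\|A\|_F$ the Frobenius norm, by $A^+$ the pseudoinverse, by $\im A$ the column space, and by $\sigma_i(A)$ the $i$-th largest singular value. We set $\sigma_0(A)=\infty$ and $\ip AB=\tr(A^\T B)$. Tuples of matrices carry the norm $\|W\|=\max_j\|W_j\|$.

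\subsection{The order of a saddle}

\begin{defi}[Order]
For a smooth function $h$ on a finite-dimensional normed space, let
\[
D_h(w,t)=h(w)-\min_{\|w'-w\|\le t}h(w').
\]
The point $w$ has \emph{order $p$} if there are $c,C>0$ such that $ct^p\le D_h(w,t)\le Ct^p$ for all sufficiently small $t>0$.
\end{defi}

The order does not depend on the norm. A point that has an order is not a local minimum. The points of order $1$ are the non-critical points. The points of order $2$ are the \emph{strict saddles}, that is, the critical points at which the Hessian has a negative eigenvalue.

Anandkumar and Ge~\cite{AG} call $w$ a $p$-th order local minimum if $D_h(w,t)=o(t^p)$; a related optimality measure is used in~\cite{CGT}. Thus a point of order $p$ is a local minimum up to order $p-1$ and no further. For general smooth functions, finding a fourth-order local minimum is NP-hard~\cite{AG}.

\section{Global Optimality in Linear Networks of Any Depth}\label{sec:main}

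Given inputs $X\in\R^{d_0\times N}$ and outputs $Y\in\R^{d_L\times N}$, we study
\begin{equation}\label{eq:f}
f(W)=\tfrac12\|W_{L:1}X-Y\|_F^2,\qquad f^\star=\min_W f(W).
\end{equation}
Let $\widehat Y=YX^+X$ be the least squares fit, and put
\[
d=\min\{\rank X,d_1,\dots,d_L\},\qquad s=\rank\widehat Y,\qquad m=\min\{d,s\}.
\]
If $\widehat Y=0$, then $f-f^\star$ is homogeneous, so every critical point is a global minimum by Euler's identity. We exclude this trivial case from now on and make no other assumption on the data.

\subsection{Main results}

With a critical point $W$ we associate the rank and the residual
\[
r=\rank(W_{L:1}X),\qquad R=\widehat Y-W_{L:1}X.
\]
The next definition describes the sets of layers that, perturbed together, can create a new input--output path correlated with the residual.

\begin{defi}[Chains]\label{def:chain}
A nonempty set $\{j_1<\dots<j_p\}\subseteq\{1,\dots,L\}$ is a \emph{chain} of length $p$ if
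\[
W_{j_1-1:1}XR^\T W_{L:j_p+1}\ne0
\qquad\text{and}\qquad
\rank W_{j_{n+1}-1:j_n+1}>r\quad(1\le n<p).
\]
A chain $\{i<j<l\}$ of length three is \emph{blocked} if
\[
\rank W_{L:j+1}=\rank W_{l-1:j+1}
\qquad\text{and}\qquad
\rank(W_{j-1:1}X)=\rank W_{j-1:i+1}.
\]
\end{defi}

\begin{thm}\label{thm:order}
Every critical point $W$ of $f$ falls into exactly one of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\|R\|\le\sigma_r(W_{L:1}X)$, and $R=0$ or $r=d$. Then $W$ is a global minimum.
\item $\|R\|>\sigma_r(W_{L:1}X)$. Then $W$ has order $2$.
\item $0<\|R\|\le\sigma_r(W_{L:1}X)$ and $r<d$. Then chains exist, and the length $k$ of a shortest chain satisfies $2\le k\le L$. If $k=3$ and all chains of length three are blocked, then $W$ has order $4$. Otherwise $W$ has order $k$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:order} is proved in Section~\ref{sec:pforder}. It reduces the computation of the order to $O(L^2)$ matrix ranks and shortest-path problems on $L$ vertices. It also determines which orders occur. Put
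\[
q_L=\begin{cases}4,&L=3,\\ L,&L\ne3.\end{cases}
\]

\begin{cor}\label{cor:orders}
Every critical point of $f$ is a global minimum or has order at most $q_L$. For all data and widths, each of the orders $2,\dots,L$ occurs. When $L=3$, the order $4$ occurs if and only if
\begin{equation}\label{eq:four}
d_1<\rank X-(s-m)\qquad\text{and}\qquad d_2<d_3-(s-m).
\end{equation}
\end{cor}

In particular, every $q_L$-th order local minimum is a global minimum. For $L=2$ this is the strict saddle property together with the absence of spurious local minima.

The exception at depth three arises in ordinary problems. If $Y$ is generated by a network of the same architecture, then $s=m$, and \eqref{eq:four} only asks that $d_1<\rank X$ and $d_2<d_3$. For a small example, take $X=I_2$, $Y=e_1e_1^\T$ and $d_1=d_2=1$. Writing $W=(v^\T,w,u)$, we have
\[
f=\tfrac12-w\,u_1v_1+\tfrac12w^2\|u\|^2\|v\|^2 .
\]
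The critical point $u=v=e_2$, $w=0$ is a local minimum along every straight line. Minimizing over $w$ lowers the loss by $u_1^2v_1^2/(2\|u\|^2\|v\|^2)$, so this point has order $4$.

The constants in the definition of order depend on the point, and pointwise bounds do not control the nearly critical points met by an algorithm. Our second theorem holds at every point and every scale, with the same exponent $q_L$.

\begin{thm}\label{thm:uniform}
There is $c_L>0$, depending only on $L$, with the following property. Let $\kappa=\|X\|\|X^+\|$, and let $B>0$ satisfy $B^L\|X\|\ge\|\widehat Y\|$. Then for all $W$ with $\|W\|\le B$ and all $0<t\le B$,
\begin{equation}\label{eq:uniform}
D_f(W,t)\ \ge\ \frac{c_L}{d^2}\left(\frac{\sigma_m(\widehat Y)}{B^L\|X\|}\right)^{L+3}\left(\frac{t}{\kappa B}\right)^{q_L}\bigl(f(W)-f^\star\bigr).
\end{equation}
\end{thm}

The proof, in Section~\ref{sec:pfuniform}, constructs the improving point from singular value decompositions and a choice of signs. By Corollary~\ref{cor:orders}, the exponent of $t$ is optimal for all data and widths when $L\ne3$, and under \eqref{eq:four} when $L=3$. The bound does not deteriorate when singular values of $\widehat Y$ approach one another. It also has a consequence for other losses.

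\begin{cor}\label{cor:convex}
Let $F(W)=\ell(W_{L:1})$, where $\ell$ is convex and twice continuously differentiable, and suppose that $d_j\ge\min\{d_0,d_L\}$ for all $j$. If $W$ is not a global minimum of $F$, then $D_F(W,t)\ge ct^{q_L}$ for some $c>0$ and all small $t>0$.
\end{cor}

Finally, for $\mu>0$ consider the regularized loss $g=f+\frac\mu4\rho$, where
\[
\rho(W)=\|W_2^\T W_2-W_1XX^\T W_1^\T\|_F^2+\sum_{j=2}^{L-1}\|W_{j+1}^\T W_{j+1}-W_jW_j^\T\|_F^2 .
\]
For $L=2$ this is the regularizer of~\cite{ZSEW}.

\begin{thm}\label{thm:reg}
For every $\mu>0$, the minimum of $g$ is $f^\star$, and the critical points of $g$ are exactly the critical points of $f$ at which $\rho=0$. For the function $g$, such a point is a global minimum in case (i) of Theorem~\ref{thm:order}, has order $2$ in case (ii), and has order $L$ in case (iii).
\end{thm}

This is proved in Section~\ref{sec:pfreg}. The regularizer thus removes the exceptional order $4$ at depth three, as well as all orders strictly between $2$ and $L$.

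\subsection{Connection to previous work on linear networks}

Our starting point is the following result.

\begin{thm}[Zhu, Soudry, Eldar and Wakin~\cite{ZSEW}]\label{thm:ZSEW}
If $L=2$ and $X$ has full row rank, then every critical point of $f$, and every critical point of $g$, is a global minimum or a strict saddle of that function.
\end{thm}

Corollary~\ref{cor:orders} and Theorem~\ref{thm:reg} contain this theorem without the condition on $X$, whose removal was proposed in~\cite{ZSEW}. That step alone needs only the change of variables in Section~\ref{sec:tools}. The contribution of the present paper is the analysis at higher orders and the uniform bound. The closest result for deep networks is the following.

\begin{thm}[Achour, Malgouyres and Gerchinovitz~\cite{AMG}]\label{thm:AMG}
Suppose that $d_L\le d_0\le N$, that $XX^\T$ is invertible, that $XY^\T$ has rank $d_L$, and that $\widehat Y$ has distinct singular values. A critical point of $f$ is a non-strict saddle if and only if $r<d$, the matrix $W_{L:1}X$ is the best rank-$r$ approximation of $\widehat Y$, and for all $i<j$ at least one of $W_{j-1:i+1}$ and $W_{i-1:1}XY^\T W_{L:j+1}$ has rank $r$.
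\end{thm}

In our terms, the last condition says that there is no chain of length two. Definition~\ref{def:chain} is modeled on it: the idea of closing the layers into a cycle and cutting the cycle at two places belongs to~\cite{AMG}. Theorem~\ref{thm:order} removes all hypotheses of Theorem~\ref{thm:AMG} and separates the non-strict saddles by their exact order. It is well known that the origin has order $L$; see, for example,~\cite{JGSHG}. Saddles whose order exceeds the depth cannot be seen under the hypotheses of Theorem~\ref{thm:AMG}, because \eqref{eq:four} fails when $s=d_3$.

Lejay, Lenotre and Toubra~\cite{LLT} construct non-increasing paths to global minima without conditions on the spectrum. Such paths do not by themselves determine the order of a saddle. Laurent and von Brecht~\cite{LvB} proved that local minima are global for differentiable convex losses under the width condition of Corollary~\ref{cor:convex}. For $C^2$ losses, that corollary adds the optimal rate of descent. Weight decay leads to a different landscape, which is analyzed in~\cite{CJW}.

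On the quantitative side, the saddle curvature bounds for $L=2$ in~\cite{ZSEW,VLR} involve gaps between distinct singular values. Valavi, Liu and Ramadge~\cite{VLR} also show that the negative curvature is not bounded away from zero over all saddles of $f$, so a dependence on $B$ in Theorem~\ref{thm:uniform} is unavoidable. Josz and Ouyang~\cite{JO} and Elhishi, Roux and d'Aspremont~\cite{ERA} obtain sharp Kurdyka--{\L}ojasiewicz exponents at global minima or at small loss. Their inequalities bound the optimality gap by the gradient, which is impossible at a saddle. Theorem~\ref{thm:uniform} bounds it by $D_f$ at all loss levels.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Reduction and common tools}\label{sec:tools}

As in~\cite{ZSEW}, we first whiten the inputs. Let $X=U\Sigma V^\T$ be a reduced SVD, and put $\widetilde W=(W_1U\Sigma,W_2,\dots,W_L)$ and $\widetilde Y=YV$. Then $f(W)$ differs by a constant from $\widetilde f(\widetilde W)=\frac12\|\widetilde W_{L:1}-\widetilde Y\|_F^2$. The linear map $W\mapsto\widetilde W$ is onto, since a perturbation $\widetilde\Delta_1$ lifts to $\widetilde\Delta_1\Sigma^{-1}U^\T$. Hence critical points and global minima correspond, and
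\begin{equation}\label{eq:whiten}
D_{\widetilde f}\bigl(\widetilde W,\min\{1,\|X^+\|^{-1}\}\,t\bigr)\le D_f(W,t)\le D_{\widetilde f}\bigl(\widetilde W,\max\{1,\|X\|\}\,t\bigr).
\end{equation}
The same is true for $g$. Moreover $W_{j:1}X=\widetilde W_{j:1}V^\T$ for $j\ge1$, $\widehat Y=\widetilde YV^\T$, and $XR^\T=U\Sigma(\widetilde Y-\widetilde W_{L:1})^\T$. So the numbers $d,s,m,r$, the three cases, the chains and the blocked chains are unchanged. \emph{We may therefore assume that $X=I$.} Then $\widehat Y=Y$ and $d=\min_{0\le j\le L}d_j$. We write $P=W_{L:1}$.

Our first lemma splits the network into a part of width $r$ and a complementary part. At critical points, related block forms appear in~\cite{AMG}. We need the splitting at arbitrary points.

\begin{lem}\label{lem:split}
Let $W$ be arbitrary, and let $K$ be a matrix of rank $r$ with $KPK=K$. Put
\[
\Pi_j=I-W_{j:1}KW_{L:j+1}\quad(0\le j\le L),\qquad Z_{j:i}=\Pi_jW_{j:i}\quad(1\le i\le j+1).
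\]
Then $\Pi_j$ is a projection of rank $d_j-r$, not necessarily orthogonal, and
\[
\Pi_jW_j=W_j\Pi_{j-1},\qquad \rank W_{j:i}=r+\rank Z_{j:i}.
\]
\end{lem}

The proof is in Appendix~\ref{app:split}. Unless stated otherwise, we take $K=P_1^+$, where $P_1$ is the sum of the $r$ leading terms of a reduced SVD of $P$. Then $\Pi_0$ and $\Pi_L$ are the orthogonal projections onto $\ker P_1$ and $\ker P_1^\T$. We put
\[
P_2=P-P_1,\qquad R=\Pi_LY\Pi_0,\qquad\lambda=\|R\|.
\]
We shall see that $R$ is the residual of Section~\ref{sec:main} when $W$ is critical and $P_1=P$. If $\lambda>0$, we fix unit vectors $a\in\im\Pi_L$ and $b\in\im\Pi_0$ with $a^\T Rb=\lambda$.

Call a perturbation $\Delta$ \emph{admissible} if $\Delta_j=\Pi_j\Delta_j\Pi_{j-1}$ for all $j$. For $J=\{j_1<\dots<j_p\}$ let
\[
S_J(\Delta)=Z_{L:j_p+1}\Delta_{j_p}Z_{j_p-1:j_{p-1}+1}\cdots Z_{j_2-1:j_1+1}\Delta_{j_1}Z_{j_1-1:1},\qquad S_\emptyset=P_2,
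\]
and let $S(\Delta)=\sum_JS_J(\Delta)$, the sum being over all subsets of $\{1,\dots,L\}$. Expanding the product gives $(W+\Delta)_{L:1}=P_1+S(\Delta)$ for admissible $\Delta$. Whenever $W'_{L:1}=P_1+S$ with $S=\Pi_LS\Pi_0$, we have
\begin{align}
f(W)-f(W')&=\ip R{S-P_2}-\tfrac12\|S\|_F^2+\tfrac12\|P_2\|_F^2\label{eq:id1}\\
&=\ip{R-P_2}{S-P_2}-\tfrac12\|S-P_2\|_F^2 .\label{eq:id2}
\end{align}

We also use an elementary fact. Let $\pi$ be a polynomial of degree at most one in each of its $n$ variables, and let $\gamma$ be the coefficient of a nonconstant monomial. Then
\begin{equation}\label{eq:sign}
\max_{\tau\in\{\pm1\}^n}\pi(\tau)\ge\pi(0)+|\gamma|.
\end{equation}
Indeed, the right side is the average of $\pi$ over the sign vectors at which that monomial has the sign of $\gamma$ (either sign if $\gamma=0$).

The next lemma turns any one term of the expansion into a decrease of the loss, even when the quadratic term in \eqref{eq:id1} is larger along $\Delta$ itself.

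\begin{lem}\label{lem:descent}
Suppose that $\|W\|\le1$, $\lambda>0$ and $\lambda\ge11\|P_2\|$. Let $0<t\le1$, let $\Delta$ be admissible with $\|\Delta\|\le t$, and let $J\ne\emptyset$. Then
\[
D_f(W,3t)\ge\frac12\min\left\{|\ip R{S_J(\Delta)}|,\ \frac{\lambda^2t^4}{4^{L+2}d}\right\}.
\]
\end{lem}

The proof is in Appendix~\ref{app:descent}.

\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:pforder}

Replacing $(W,Y)$ by $(W/B,Y/B^L)$ for large $B$, we may assume $\|W\|\le1$. Take $P_1=P$, so that $P_2=0$, and put
\[
M_{i,j}=W_{i-1:1}(Y-P)^\T W_{L:j+1}.
\]
Criticality means that $M_{j,j}=0$ for all $j$. The cases $j=1$ and $j=L$ give $P^\T(Y-P)=0$ and $(Y-P)P^\T=0$. Hence $Y-P=\Pi_LY\Pi_0=R$, and reduced SVDs of $P$ and $R$ together form a reduced SVD of $Y$. By the Eckart--Young theorem, $P$ is a best approximation of $Y$ of rank at most $r$ if $\lambda\le\sigma_r(P)$. This proves (i).

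In case (ii), let $u,v$ be left and right singular vectors of $P$ for $\sigma_r=\sigma_r(P)$. Multiply $W_L$ on the left and $W_1$ on the right by plane rotations, so that the term $\sigma_ruv^\T$ of $P$ becomes
\[
\sigma_r(u\cos\phi+a\sin\phi)(v\cos\phi+b\sin\phi)^\T .
\]
The other terms and $\|P\|_F$ are unchanged, so $f$ decreases by $\sigma_r(\lambda-\sigma_r)\sin^2\phi$. Since $W$ is critical, it has order $2$.

From now on we are in case (iii). The set $\{1,\dots,L\}$ is a chain, because $R\ne0$ and $d_j>r$ for all $j$. No singleton is a chain, because $M_{j,j}=0$. Thus $2\le k\le L$. The following lemma, proved in Appendix~\ref{app:normal}, reduces arbitrary perturbations to admissible ones. In the rest of this subsection, $c$, $C$ and implied constants may depend on $W$ and $Y$.

\begin{lem}\label{lem:normal}
In case (iii), for small $t$ and every $W'$ with $\|W'-W\|\le t$, there is an admissible $\Delta$ with $\|\Delta\|\le Ct$ such that $S=S(\Delta)$ satisfies
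\begin{equation}\label{eq:normal}
f(W)-f(W')\le\ip RS+Ct^2\|S\|_F-\tfrac12\|S\|_F^2 .
\end{equation}
\end{lem}

By Lemma~\ref{lem:split}, a set $J=\{j_1<\dots<j_p\}$ is a chain exactly when $M_{j_1,j_p}$ and all the matrices $Z_{j_{n+1}-1:j_n+1}$ are nonzero. This has two consequences for nonempty $J$.
\begin{enumerate}[label=(\Alph*)]
\item \emph{There is an admissible $\Delta$ with $\ip R{S_J(\Delta)}\ne0$ if and only if $J$ is a chain.} Indeed, the admissible $\Delta_j$ are spanned by the matrices $\Pi_jx_jy_j^\T\Pi_{j-1}$. Since $M_{i,j}=\Pi_{i-1}M_{i,j}\Pi_j$, the multilinear form $\ip R{S_J}$ takes on these matrices the value
\[
\bigl(y_{j_1}^\T M_{j_1,j_p}x_{j_p}\bigr)\prod_{n=1}^{p-1}\bigl(y_{j_{n+1}}^\T Z_{j_{n+1}-1:j_n+1}x_{j_n}\bigr),
\]
and each vector occurs in only one factor.
\item \emph{If $S_J(\Delta)\ne0$ for some admissible $\Delta$, then $J\cup\{1,L\}$ is a chain.} Indeed, all factors $Z$ in $S_J$ are nonzero. Hence so are $Z_{j_1-1:2}$ if $j_1>1$, and $Z_{L-1:j_p+1}$ if $j_p<L$. Also $M_{1,L}=R^\T\ne0$.
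\end{enumerate}
For admissible $\Delta=O(t)$, (A) gives $\ip RS=O(t^k)$ and (B) gives $S=O(t^{k-2})$. So the right side of \eqref{eq:normal} is at most $Ct^k$. In the other direction, take a shortest chain $J$ and a perturbation of norm one as in (A), and apply Lemma~\ref{lem:descent} to $t$ times this perturbation. Together these give, for small $t$,
\begin{equation}\label{eq:sandwich}
c\,t^{\max\{k,4\}}\le D_f(W,t)\le Ct^k .
\end{equation}
This settles the case $k\ge4$.

\medskip\noindent\emph{The case $k=2$.}
Let $\{i<j\}$ be a chain and put $Z=Z_{j-1:i+1}\ne0$. Choose admissible $\Delta_j=xy^\T$ and $\Delta_i=zw^\T$ with
\[
\gamma:=\ip R{S_{\{i,j\}}}=(w^\T M_{i,j}x)(y^\T Zz)\ne0 .
\]
If $ZZ_{i:1}=0$, then $S_{\{j\}}=0$. Otherwise we can choose $z\in\im Z_{i:1}$ with $Zz\ne0$. Then $S_{\{i\}}=0$, because $Z_{L:i+1}Z_{i:1}=P_2=0$. By \eqref{eq:id1}, the Hessian form at the perturbation $(\alpha\Delta_i,\beta\Delta_j)$ of these two layers equals
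\[
\|\alpha S_{\{i\}}+\beta S_{\{j\}}\|_F^2-2\alpha\beta\gamma .
\]
This form in $(\alpha,\beta)$ has a zero diagonal entry and a nonzero off-diagonal entry. It is therefore indefinite, and $W$ has order $2$.

\medskip\noindent\emph{The case $k=3$.}
Let $S^{(1)}=\sum_jS_{\{j\}}$ be the linear part of $S$. Consider any $i<l$ with $M_{i,l}\ne0$. As $\{i,l\}$ is not a chain, $Z_{l-1:i+1}=0$. Hence $S_{\{j\}}=0$ for $j\le i$ and for $j\ge l$, and so
\begin{equation}\label{eq:S1}
S^{(1)}=W_{L:l}\,T_{i,l}\,W_{i:1},\qquad T_{i,l}:=\sum_{i<j<l}Z_{l-1:j+1}\Delta_jZ_{j-1:i+1}.
\end{equation}

Suppose first that some chain $\{i<j<l\}$ is not blocked. By Lemma~\ref{lem:split}, either $\rank Z_{L:j+1}<\rank Z_{l-1:j+1}$ or $\rank Z_{j-1:1}<\rank Z_{j-1:i+1}$. So there is an admissible $\Delta_j=xy^\T$ such that $Z_{l-1:j+1}x\ne0$ and $y^\T Z_{j-1:i+1}\ne0$, while $Z_{L:j+1}x=0$ or $y^\T Z_{j-1:1}=0$. By the formula in (A), we can choose admissible $\Delta_i,\Delta_l$ with $\gamma:=\ip R{S_{\{i,j,l\}}}>0$. Set the other components of $\Delta$ to zero. Then $S^{(1)}=0$, so \eqref{eq:id1} and (A) give $f(W)-f(W+t\Delta)=\gamma t^3+O(t^4)$. With \eqref{eq:sandwich}, this shows that $W$ has order $3$.

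Suppose now that all chains of length three are blocked. We claim that for admissible $\Delta$,
\begin{equation}\label{eq:T}
\|T_{i,l}\|_F\le C\|S^{(1)}\|_F\qquad\text{whenever }M_{i,l}\ne0 .
\end{equation}
Only indices $j$ for which $\{i,j,l\}$ is a chain contribute to $T_{i,l}$. If there are none, the claim is trivial. Otherwise let $j_-$ and $j_+$ be the smallest and the largest. The column spaces of $Z_{l-1:j+1}$ increase with $j$, and the row spaces of $Z_{j-1:i+1}$ decrease. So the columns of $T_{i,l}$ lie in $\im Z_{l-1:j_++1}$, and its rows lie in the row space of $Z_{j_--1:i+1}$. Since $\{i,j_+,l\}$ is blocked, left multiplication by $W_{L:l}$ is injective on the first space. Since $\{i,j_-,l\}$ is blocked, right multiplication by $W_{i:1}$ is injective on the second. Now \eqref{eq:T} follows from \eqref{eq:S1}.

For $\Delta=O(t)$ we have $S^{(1)}=S+O(t^2)$. Therefore (A) and \eqref{eq:T} give
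\[
\ip RS=\sum_{i<l}\tr\bigl(M_{i,l}\Delta_lT_{i,l}\Delta_i\bigr)+O(t^4)\le Ct^2\|S\|_F+Ct^4 .
\]
Substituting this in \eqref{eq:normal} and maximizing over $\|S\|_F$ yields $D_f(W,t)\le Ct^4$. By \eqref{eq:sandwich}, $W$ has order $4$. \qed

\subsection{Proof of Corollary~\ref{cor:orders}}

The first assertion is immediate from Theorem~\ref{thm:order}. Fix $2\le k\le L$. Choose unit vectors $x_j\in\R^{d_j}$ with $Y^\T x_L\ne0$. Put $W_j=0$ for $j\le k$ and $W_j=x_jx_{j-1}^\T$ for $j>k$. Two layers vanish, so $W$ is critical. It is in case (iii), with $r=0$ and $R=Y$. Every chain contains all the zero layers, and $\{1,\dots,k\}$ is a chain. For $k=3$ this chain is not blocked, because $\rank W_1=0<d_1$. Thus $W$ has order $k$.

Let $L=3$. A point of order $4$ is in case (iii), so $\rank R=s-r$ and $r\le m-1$. In that case, none of $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ is a chain and $\{1,2,3\}$ is blocked exactly when
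\begin{equation}\label{eq:three}
R^\T W_3=0,\quad W_1R^\T=0,\quad\rank W_2=r,\quad\rank W_1=d_1,\quad\rank W_3=d_2 .
\end{equation}
These conditions force $d_1\le d_0-(s-r)$ and $d_2\le d_3-(s-r)$, which gives \eqref{eq:four}.

Conversely, assume \eqref{eq:four}. Let $P$ be a best approximation of $Y$ of rank $r=m-1$, and let $R=Y-P$. We can choose $W_1$ with orthonormal rows spanning a space between $\im P^\T$ and $\ker R$, and $W_3$ with orthonormal columns spanning a space between $\im P$ and $\ker R^\T$. Put $W_2=W_3^\T PW_1^\T$. Then $W_{3:1}=P$ and \eqref{eq:three} holds. The first two equations in \eqref{eq:three} make $W$ critical, and $W$ is in case (iii). Hence it has order $4$. \qed

\subsection{Proofs of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:convex}}\label{sec:pfuniform}

Before whitening, replace $(W,X,Y,t)$ by $(W/B,\ X/\|X\|,\ Y/(B^L\|X\|),\ t/B)$. This multiplies $D_f$ and $f-f^\star$ by the same factor. By \eqref{eq:whiten}, it then suffices to treat $X=I$, $\|W\|\le1$ and $\|Y\|\le1$, and to prove
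\begin{equation}\label{eq:goal}
D:=D_f(W,4t)\ \gtrsim\ d^{-2}\sigma^{L+3}t^{q_L}\bigl(f(W)-f^\star\bigr)\qquad(0<t\le1).
\end{equation}
Here $\sigma=\sigma_m(Y)\in(0,1]$, and $\gtrsim$ hides a positive factor depending only on $L$. Every perturbation below has norm at most $4t$.

Put $\theta=\sigma/100$ and $\varepsilon=t\theta$. Let $r$ now be the number of singular values of $P$ that exceed $\theta$, and use the notation of Section~\ref{sec:tools}. Then
\[
\|P_2\|\le\theta,\qquad\|P_1^+\|\le1/\theta,\qquad\|\Pi_j\|\le2/\theta .
\]
Split $G=Y-P$ orthogonally as $G=E+(R-P_2)$, where $E=G-\Pi_LG\Pi_0=Y-P_1-R$. A similar splitting into tangential and normal parts, and a Schur complement estimate like the one in Case 2, are used in~\cite{ERA}.

Replacing $W_L$ by $(I+\varepsilon GP_1^+)W_L$ adds $\varepsilon G(I-\Pi_0)$ to $P$. This lowers $f$ by at least $\frac\varepsilon2\|G(I-\Pi_0)\|_F^2$. Likewise, replacing $W_1$ by $W_1(I+\varepsilon P_1^+G)$ lowers $f$ by at least $\frac\varepsilon2\|(I-\Pi_L)G\|_F^2$. The two squared norms sum to at least $\|E\|_F^2$, so
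\begin{equation}\label{eq:tangent}
D\ge\tfrac14t\theta\|E\|_F^2 .
\end{equation}

\medskip\noindent\emph{Case 1: $r<m$.}
We have $f(W)-f^\star=\frac12\|P\|_F^2-\ip PY+\frac12\sum_{i\le d}\sigma_i(Y)^2\le2d$. So it suffices to show $D\gtrsim\sigma^{L+3}t^{q_L}/d$. Since $\rank P_1<m$, we have $\|E\|+\lambda\ge\|Y-P_1\|\ge\sigma$. If $\lambda<\sigma/2$, then \eqref{eq:tangent} gives $D\gtrsim t\sigma^3$, which is enough. Assume therefore that $\lambda\ge\sigma/2=50\theta$.

Let $L\ge3$. Since $r<d$, we can choose unit vectors $x_j\in\im\Pi_j$ with $x_0=b$ and $x_L=a$. The perturbation $\Delta_j=\frac\varepsilon2x_jx_{j-1}^\T\Pi_{j-1}$ is admissible and has norm at most $t$. It satisfies $S_{\{1,\dots,L\}}=(\varepsilon/2)^Lab^\T$. Lemma~\ref{lem:descent} gives $D\gtrsim\min\{\sigma^{L+1}t^L,\ \sigma^2t^4/d\}$, which is enough because $q_L=\max\{L,4\}$.

Let $L=2$. Let $x\in\im\Pi_1$ be a leading left singular vector of $Z_{1:1}=W_1\Pi_0$, or any unit vector in $\im\Pi_1$ if this matrix is zero. Put $\eta_1=\|x^\T Z_{1:1}\|$ and $\eta_2=\|W_2x\|$. Both are at most $1$. Also $\eta_1\eta_2\le\theta$, because $W_2Z_{1:1}=P_2$. Hence
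\[
\omega:=(\eta_1+\theta)(\eta_2+\theta)\in[\theta^2,4\theta].
\]
For signs $\xi,\zeta$, take the admissible perturbation
\[
\Delta_2=\xi\varepsilon(\eta_2+\theta)\,ax^\T\Pi_1,\qquad\Delta_1=\zeta\varepsilon(\eta_1+\theta)\,xb^\T .
\]
Each of the three terms of $S-P_2$ has Frobenius norm at most $\varepsilon\omega$. The coefficient of $\xi\zeta$ in $\ip{R-P_2}{S-P_2}$ is at least $\varepsilon^2\omega(\lambda-\theta)$. By \eqref{eq:id2} and \eqref{eq:sign},
\[
D\ge\varepsilon^2\omega\bigl(\lambda-\theta-\tfrac92\omega\bigr)\ge31\,t^2\theta^5\gtrsim\sigma^5t^2 .
\]

\medskip\noindent\emph{Case 2: $r\ge m=s$.}
Here $f^\star=0$. We claim that $\|R\|_F\le2\sqrt d\,\theta^{-1}\|E\|_F$. If $\|E\|_F\ge\theta/2$, this follows from $\|R\|_F\le\|Y\|_F\le\sqrt d$. Otherwise, write $Y$ in blocks with respect to singular bases of $P$. Its leading $r\times r$ block $Y_{11}$ has smallest singular value at least $\theta/2$, and its off-diagonal blocks are $E_{12}$ and $E_{21}$. Since $\rank Y\le r$, the remaining block is $E_{21}Y_{11}^{-1}E_{12}$. This block represents $R$, so $\|R\|_F\le\|E\|_F$. The claim follows.

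Replacing $W_L$ by $(I-t\Pi_L)W_L$ turns $P$ into $P_1+(1-t)P_2$. By convexity of the squared norm, $D\ge\frac t2(\|R-P_2\|_F^2-\|R\|_F^2)$. With the claim and \eqref{eq:tangent}, we obtain
\[
tf(W)=\tfrac t2\bigl(\|E\|_F^2+\|R-P_2\|_F^2\bigr)\le D+\tfrac t2\bigl(1+4d\theta^{-2}\bigr)\|E\|_F^2\le11\,d\,\theta^{-3}D .
\]
This implies \eqref{eq:goal}.

\medskip\noindent\emph{Case 3: $r\ge m=d$.}
Now $P=P_1$ has rank $d$. We shrink the principal angles between $\im P$ and a leading eigenspace, a standard device for Rayleigh quotients (see, e.g.,~\cite{AV}). Let $\mathcal E$ be spanned by $d$ leading eigenvectors of $H=YY^\T$. There are orthonormal bases $(u_i)$ of $\im P$ and $(e_i)$ of $\mathcal E$ such that
\[
u_i=e_i\cos\phi_i+n_i\sin\phi_i,\qquad0\le\phi_i\le\pi/2 .
\]
Here the $n_i$ with $\phi_i>0$ are orthonormal and orthogonal to $\mathcal E$, and $n_i=0$ if $\phi_i=0$. Let $U$ have columns $u_i$, and write $P=UA$. Since $\mathcal E$ is invariant under $H$,
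\begin{equation}\label{eq:excess}
\tfrac12\|UA-Y\|_F^2-f^\star=\tfrac12\|A-U^\T Y\|_F^2+\tfrac12\sum_{i=1}^d\bigl(e_i^\T He_i-n_i^\T Hn_i\bigr)\sin^2\phi_i .
\end{equation}
Define $\phi_i'\in[0,\phi_i]$ by $\sin\phi_i'=\cos\varepsilon\sin\phi_i$. Let $U'$ be the matrix with these angles in place of the $\phi_i$, and put
\[
A'=U'^{\T}Y+(A-U^\T Y)\cos\varepsilon .
\]
The identity \eqref{eq:excess} also holds for $(U',A',\phi')$, and its right side is multiplied by $\cos^2\varepsilon$.

It remains to realize the product $U'A'$. Since $\sin(\phi_i-\varepsilon)\le\cos\varepsilon\sin\phi_i$, we have $\phi_i-\phi_i'\le\varepsilon$. The columns of $U'-U$ are mutually orthogonal, so $\|U'-U\|\le\varepsilon$. Hence $\|A'-A\|\le\varepsilon+2(1-\cos\varepsilon)\le2\varepsilon$. The matrix $A$ has full row rank, and $\|A^+\|\le1/\theta$. Thus the substitutions
\[
W_L\to\bigl(I+(U'-U)U^\T\bigr)W_L,\qquad W_1\to W_1\bigl(I+A^+(A'-A)\bigr)
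\]
move $W$ by at most $2t$ and produce the product $U'A'$. Therefore $D\ge(f(W)-f^\star)\sin^2\varepsilon$, which implies \eqref{eq:goal}. The three cases are exhaustive, so Theorem~\ref{thm:uniform} is proved. \qed

\medskip
For Corollary~\ref{cor:convex}, convexity gives $\Gamma:=\nabla\ell(P)\ne0$. Choose $\beta>0$ so large that $P-\Gamma/\beta\ne0$ and
\[
\ell(P')\le\ell(P)+\ip\Gamma{P'-P}+\tfrac\beta2\|P'-P\|_F^2
\]
for $P'$ near $P$. Let $f$ be the squared loss with $X=I$ and $Y=P-\Gamma/\beta$. Then $F(W')-F(W)\le\beta(f(W')-f(W))$ near $W$, so $D_F(W,t)\ge\beta D_f(W,t)$ for small $t$. The width condition gives $f^\star=0<f(W)$, and Theorem~\ref{thm:uniform} applies. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:pfreg}

Again let $X=I$. Put $C_j=W_{j+1}^\T W_{j+1}-W_jW_j^\T$ for $0<j<L$, and $C_0=0$, $C_L=0$. Then $\nabla_{W_j}\rho=4(W_jC_{j-1}-C_jW_j)$. So $\nabla\rho$ is tangent to the curve $\tau\mapsto(e^{-4\tau C_j}W_je^{4\tau C_{j-1}})_j$, along which the product is constant. Hence $\nabla f$ and $\nabla\rho$ are orthogonal, and $\nabla g=0$ exactly when both vanish. As $\rho$ is nonnegative and homogeneous, $\nabla\rho=0$ is equivalent to $\rho=0$.

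We recall the standard form of balanced weights~\cite{ACH}. We have $\rho(W)=0$ if and only if $W_j=Q_j\Lambda Q_{j-1}^\T$ for all $j$, where $\Lambda$ is a positive diagonal matrix of size $r=\rank P$ and each $Q_j$ has orthonormal columns. (Start from a reduced SVD of $W_1$ and set $Q_{j+1}=W_{j+1}Q_j\Lambda^{-1}$.) Every matrix of rank at most $d$ is the product of such a tuple. So $\min g=f^\star$, and the assertion in case (i) follows. The rotations used for case (ii) in Section~\ref{sec:pforder} preserve $\rho$, so in that case the order is $2$.

In case (iii), every $W_j$ has rank $r$, and $W_1R^\T=0$ and $R^\T W_L=0$. So the only chain is $\{1,\dots,L\}$. Since $g\ge f$ with equality at $W$, \eqref{eq:sandwich} gives $D_g(W,t)\le D_f(W,t)\le Ct^L$. Now choose unit vectors $x_j\perp\im Q_j$ with $x_0=b$ and $x_L=a$. Adding $tx_jx_{j-1}^\T$ to each $W_j$ keeps $\rho=0$ and lowers $f$ by $\lambda t^L-\frac12t^{2L}$. Thus the order is $L$. \qed

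\section{Conclusion}

The strict saddle theorem for shallow linear networks is the case $L=2$ of a statement valid for all depths, widths and data. Each critical point that is not a global minimum has an integer order, given by Theorem~\ref{thm:order}. This order is at most $q_L$, and the same exponent governs descent uniformly on bounded sets. These are statements about the landscape; we have not analyzed the trajectories of gradient descent. We have also not optimized the powers of $d$ and $\sigma_m(\widehat Y)$ in \eqref{eq:uniform}, nor decided whether the exponent of $t$ there drops to $3$ when $L=3$ and \eqref{eq:four} fails.

\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Since $W_{L:j+1}W_{j:1}=P$ and $KPK=K$, the matrix $I-\Pi_j=W_{j:1}KW_{L:j+1}$ is idempotent. Its rank equals its trace, which is $\tr(KP)=\rank(KP)=r$. Its column space $\ker\Pi_j$ lies in $\im(W_{j:1}K)$, which has dimension at most $r$, so the two spaces are equal. Both $\Pi_jW_j$ and $W_j\Pi_{j-1}$ equal $W_j-W_{j:1}KW_{L:j}$. Consequently $W_{j:i}$ maps $\ker\Pi_{i-1}$ onto the $r$-dimensional space $\ker\Pi_j$, and it maps $\im\Pi_{i-1}$ onto $\im Z_{j:i}\subseteq\im\Pi_j$. The rank formula follows. \qed

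\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Put
\[
\nu=\max_{J'}\|S_{J'}(\Delta)\|,\qquad\nu_0=\frac{\lambda t^2}{4^{L+2}d},
\]
where the maximum includes $J'=\emptyset$. If $\nu=0$ there is nothing to prove. Otherwise let $J_*$ attain the maximum, and let $u\in\im\Pi_L$ and $v\in\im\Pi_0$ be leading singular vectors of $S_{J_*}(\Delta)$.

For signs $\tau_1,\dots,\tau_L,\xi,\zeta$, define $W'$ as follows. Replace each $W_j$ by $W_j+\tau_j\Delta_j$. Then multiply the last layer on the left by $I+\xi t\,au^\T$, and the first layer on the right by $I+\zeta t\,vb^\T$. We have $\|W'-W\|\le t+t(1+t)\le3t$. Since $u^\T P_1=0$ and $P_1v=0$, the new product is $P_1+S'$, where
\[
S'=(I+\xi t\,au^\T)\Bigl(\sum_{J'}\tau^{J'}S_{J'}(\Delta)\Bigr)(I+\zeta t\,vb^\T),\qquad\tau^{J'}=\prod_{j\in J'}\tau_j .
\]
Note that $S'=\Pi_LS'\Pi_0$, and that $S'=\Pi_LW'_{L:1}$ has rank at most $d$.

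\medskip\noindent\emph{Case 1: $\nu\le\nu_0$.}
For all signs, $\|S'\|_F^2\le d\,(2^{L+2}\nu)^2\le\lambda t^2\nu$. The polynomial $\ip R{S'-P_2}$ has degree at most one in each sign and has no constant term. Its coefficient of $\tau^J$ is $\ip R{S_J(\Delta)}$. Its coefficient of $\xi\zeta\tau^{J_*}$ is $\lambda t^2\nu$. By \eqref{eq:id1} and \eqref{eq:sign},
\begin{equation}\label{eq:box}
D_f(W,3t)\ge\max\bigl\{|\ip R{S_J}|,\lambda t^2\nu\bigr\}-\tfrac12\lambda t^2\nu\ge\tfrac12\max\bigl\{|\ip R{S_J}|,\lambda t^2\nu\bigr\}.
\end{equation}

\noindent\emph{Case 2: $\|P_2\|\le\nu_0<\nu$.}
The quantity $\nu$ is continuous in $\Delta$ and equals $\|P_2\|$ at $\Delta=0$. So it equals $\nu_0$ at $\alpha\Delta$ for some $\alpha\in[0,1)$. Applying \eqref{eq:box} to $\alpha\Delta$ gives $D_f(W,3t)\ge\frac12\lambda t^2\nu_0$.

\medskip\noindent\emph{Case 3: $\|P_2\|>\nu_0$.}
Use the construction with $\Delta=0$, so that $\nu=\|P_2\|\le\lambda/11$. Then
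\[
S'-P_2=t\nu\,(\xi\,av^\T+\zeta\,ub^\T+\xi\zeta t\,ab^\T).
\]
This matrix has Frobenius norm at most $3t\nu$. The coefficient of $\xi\zeta$ in $\ip{R-P_2}{S'-P_2}$ is at least $t^2\nu(\lambda-\nu)$. By \eqref{eq:id2} and \eqref{eq:sign},
\[
D_f(W,3t)\ge t^2\nu\bigl(\lambda-\tfrac{11}2\nu\bigr)\ge\tfrac12\lambda t^2\nu_0 .
\]

In every case $D_f(W,3t)\ge\frac12\min\{|\ip R{S_J(\Delta)}|,\lambda t^2\nu_0\}$, which is the assertion. \qed

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

Use singular bases of $P$ in the input and output spaces. Then $P=\diag(\Lambda,0)$ with $\Lambda$ invertible of size $r$, and both $\Pi_0$ and $\Pi_L$ have the form $\diag(0,I)$. If $r=0$, the first blocks are empty. Write
\[
P':=W'_{L:1}=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad A_{11}=\Lambda+O(t),\quad A_{12}=O(t),\quad A_{21}=O(t).
\]
The matrix $K'=\diag(A_{11}^{-1},0)=P^++O(t)$ satisfies $K'P'K'=K'$. Lemma~\ref{lem:split}, applied to $W'$ and $K'$, gives projections $\Pi_j'=\Pi_j+O(t)$ with $\Pi_j'W_j'=W_j'\Pi_{j-1}'$. We use the usual similarity between nearby projections~\cite{Kato},
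\[
\Phi_j=\Pi_j'\Pi_j+(I-\Pi_j')(I-\Pi_j)=I+O(t),\qquad\Phi_j\Pi_j=\Pi_j'\Phi_j .
\]
The matrices $W_j''=\Phi_j^{-1}W_j'\Phi_{j-1}=W_j+O(t)$ satisfy $\Pi_jW_j''=W_j''\Pi_{j-1}$. Hence $\Delta_j=\Pi_j(W_j''-W_j)$ defines an admissible perturbation of size $O(t)$. Since $\Pi_j(W_j+\Delta_j)=\Pi_jW_j''$ for every $j$,
\[
S=\Pi_L(W+\Delta)_{L:1}=\Pi_LW''_{L:1}=\Pi_L\Phi_L^{-1}P'\Phi_0 .
\]
From $\Pi_L'=I-P'K'$ and $\Pi_0'=I-K'P'$ we compute
\[
\Phi_L=\begin{pmatrix}I&0\\A_{21}A_{11}^{-1}&I\end{pmatrix},\qquad
\Phi_0=\begin{pmatrix}I&-A_{11}^{-1}A_{12}\\0&I\end{pmatrix}.
\]
Therefore $S=\diag(0,\ A_{22}-A_{21}A_{11}^{-1}A_{12})$.

It follows that $\bar P=P'-S$ has rank $r$, and that its lower right block is $A_{21}A_{11}^{-1}A_{12}=O(t^2)$. Thus $|\ip{\bar P}S|\le Ct^2\|S\|_F$. In case (iii), $P$ is a best approximation of $Y$ of rank at most $r$, so $\frac12\|Y-\bar P\|_F^2\ge f(W)$. Using $\ip YS=\ip RS$, we conclude that
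\begin{align*}
f(W')&=\tfrac12\|Y-\bar P\|_F^2-\ip RS+\ip{\bar P}S+\tfrac12\|S\|_F^2\\
&\ge f(W)-\ip RS-Ct^2\|S\|_F+\tfrac12\|S\|_F^2 .
\end{align*}
This is \eqref{eq:normal}. \qed

\end{document}
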